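# On the Complexity of Structural Overall Reachability of Temporal Continuous-Time Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal network runs through $N$ linear subsystems in a fixed order. It is structurally overall reachable if its free entries can be given real values, zero allowed, so that every state is reachable for some choice of the subsystem durations. Zhang, Xia and Wang proved that verifying this property is at least as hard as verifying structural target controllability, a problem that has a randomized polynomial-time test. This paper shows that overall reachability is much harder. With the state dimension as part of the input, its verification is complete for the existential theory of the reals when $N=2$, undecidable for every fixed $N\ge3$, and $\Sigma^1_2$-complete for every fixed $N\ge16$. The same holds for structural overall controllability. There is also a network with sixteen subsystems whose overall reachable realizations form a non-Borel set.

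## 1. Introduction

Temporal networks model interconnected systems whose links change according to a prescribed sequence of snapshots [1, 2]. Their edge weights are often unknown, so one asks what the zero patterns alone imply about reachability. For a single linear system, this question goes back to Lin [3] and is answered by a polynomial-time graph test [4]. Geometric and structural criteria are also available for switched systems, in which the order of the subsystems can be chosen freely [5, 6].

When the order is fixed, only the durations can be chosen. Zhang, Xia and Wang [7] distinguished *reachability*, where one choice of durations serves all terminal states, from *overall reachability*, where the durations may depend on the terminal state. Their Theorem 1 states that, for $N\ge2$ subsystems, verifying either structural property, or computing the generic reachable dimension, is at least as hard as the structural target controllability problem (STCP). To our knowledge, this is the strongest previous lower bound for overall reachability. The STCP is a long-standing problem [8], but it asks for the generic rank of a polynomial matrix and can be solved by random substitution. The bound of [7] therefore leaves room for an efficient randomized algorithm.

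For numerically specified matrices, Ouaknine, Pouly, Sousa-Pinto and Worrell [9] proved that point-to-point reachability by products of matrix exponentials is undecidable, with the number of matrices part of the input. A structural instance, by contrast, contains no numbers, and here the number of subsystems is fixed.

In this paper, we strengthen the overall reachability part of [7, Theorem 1]. The state dimension is part of the input and, as in [7], free entries may be zero. There are three contributions.

- For two subsystems, we give an algebraic criterion and prove that the problem is $\exists\mathbb R$-complete, hence NP-hard.
- For three or more subsystems, we prove that it is undecidable. Three is thus the exact threshold.
- For sixteen or more subsystems, we prove that it is $\Sigma^1_2$-complete. In particular, it is not definable in first-order arithmetic.

The main step is a construction in which overall reachability forces the free weights to realize a prescribed family of numerical systems, up to scaling. Several ingredients come from earlier work. Encoding arithmetic by linear dependence is von Staudt's method; see [10], and see [11] for a related pattern problem over finite fields. Detecting integers by sines goes back to Richardson [12]. Counting walks by their lengths underlies the dynamic graphs of [7, 8]. The rotation in our last subsystem was suggested by the non-genericity example in [7, Section 3.2].

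Section 2 gives the model and the main theorem. Section 3 encodes equations by patterns, and Section 4 treats two subsystems. Section 5 proves the simulation theorem, which Section 6 applies. Section 7 concludes.

**Notations:** $e_i$ is a standard unit vector. $Y(K,c)$ is column $c$ of $Y$ restricted to the rows in $K$. An edge $u\to v$ represents a free entry in position $(v,u)$. A dedicated input acts on exactly one state.

## 2. Model description and definitions

For a duration $h_i>0$, the state $x\in\mathbb R^n$ obeys
$$\dot x=A_ix+B_iu_i,\qquad i=1,\dots,N,$$
in this order. Let $C_i=[B_i,A_iB_i,\dots,A_i^{n-1}B_i]$ and $R_i=\operatorname{Im}C_i$. By [5, 7], the states reachable from the origin with durations $h$ form the subspace
$$\Omega_h=R_N+e^{A_Nh_N}R_{N-1}+\dots+e^{A_Nh_N}\cdots e^{A_2h_2}R_1. \tag{1}$$
The network is *overall reachable* if $\Omega:=\bigcup_{h>0}\Omega_h$ equals $\mathbb R^n$.

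**Definition 1** [7]. A *pattern* declares each entry of a matrix to be zero or free. A *realization* assigns real values, possibly zero, to the free entries. Patterns $(A_i,B_i)_{i=1}^N$ are *structurally overall reachable* if some realization is overall reachable. We write $\mathrm{SOR}_N$ for the problem of deciding this.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of integer polynomial equations. It lies between NP and PSPACE [13]. A set of integers is $\Sigma^1_2$ if it has a definition $\exists\alpha\,\forall\beta\,\varphi$, where $\alpha,\beta$ range over reals or integer sequences and $\varphi$ is arithmetical [14]. Completeness for $\Sigma^1_2$ refers to computable many-one reductions.

**Theorem 1.** *With the state dimension as part of the input:*

1. *$\mathrm{SOR}_2$ is $\exists\mathbb R$-complete.*
2. *$\mathrm{SOR}_N$ is undecidable for every fixed $N\ge3$.*
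3. *$\mathrm{SOR}_N$ is $\Sigma^1_2$-complete for every fixed $N\ge16$.*

Appending a subsystem with all entries zero does not change $\Omega$. The lower bounds in parts 2 and 3 thus need to be proved only for $N=3$ and $N=16$. Reversing time reverses the order of the subsystems and changes the signs of their matrices. Hence Theorem 1 also holds for structural overall controllability, in which every state must be steered to the origin.

## 3. Encoding polynomial equations by patterns

Let $\mathcal E$ be a system of equations
$$\sigma_1\sigma_2+\sigma_3=\sigma_4,$$
where each *symbol* $\sigma_i$ is $0$, $1$ or an unknown. Every integer polynomial system can be put in this form in polynomial time, by adding unknowns that are integer polynomials in the original ones.

Fix $d\ge3$. Form a table of symbols $\ell_{ic}$ with columns $0,\dots,d$. Column $0$ contains only $1$'s. There are three kinds of rows.

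- Each symbol $\sigma\ne0$ has a *reference row* $r_\sigma$, containing $\sigma$ in columns $1,\dots,d$.
- Each equation has three rows. In columns $1,2,3$ they contain $(1,0,\sigma_2)$, $(0,1,1)$ and $(\sigma_1,\sigma_3,\sigma_4)$, and in later columns they contain $0$.
- There may be *data rows*, with arbitrary symbols in columns $1,\dots,d$.

Let $Y$ be the pattern whose fixed zeros are the cells containing the symbol $0$. A *span condition* $(K,c,J)$, with $c\notin J$, requires
$$Y(K,c)\in\operatorname{span}\{Y(K,c'):c'\in J\}.$$
We impose the following conditions.

- (S1) $(\{r_1\},0,\{c\})$ for $c\ge1$.
- (S2) $(\{r_1,r_\sigma\},c,\{1\})$ for every unknown $\sigma$ and $c\ge2$.
- (S3) $(\{r_\sigma,i\},c,\{0\})$ whenever $i$ is not a reference row, $c\ge1$ and $\ell_{ic}=\sigma\ne0$.
- (S4) $(K,3,\{1,2\})$, where $K$ consists of the three rows of an equation.

**Lemma 1.** *Suppose a realization of $Y$ satisfies (S1)–(S4), and $Y(i,0)\ne0$ for every non-data row $i$. Then there are a solution $\alpha$ of $\mathcal E$ and numbers $\kappa_c\ne0$ such that*
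$$Y(i,c)=Y(i,0)\,\kappa_c\,\ell_{ic}(\alpha)\quad\text{for all } i \text{ and all } c\ge1. \tag{2}$$
*Conversely, for a solution $\alpha$, the matrix $[\ell_{ic}(\alpha)]$ satisfies (S1)–(S4), with coefficients polynomial in $\alpha$.*

**Proof:** Put $\kappa_c=Y(r_1,c)/Y(r_1,0)$, which is nonzero by (S1). Give each unknown $\sigma$ the value $Y(r_\sigma,1)/(\kappa_1Y(r_\sigma,0))$. Then (S2) gives (2) in the reference rows. Condition (S3) and the fixed zeros give it in all other rows. After removing the nonzero row and column factors, (S4) says exactly that $\sigma_1\sigma_2+\sigma_3=\sigma_4$.

For the converse, use the coefficients $1$, $1$, $\sigma$ and $(\sigma_2,1)$, respectively. ∎

We next turn these conditions into matrix equations. For each span condition $(K,c,J)$, append a *marker row* whose only free entry is in column $c$. Then, for every row, append a *unit column* whose only free entry is in that row. Call the resulting pattern $\hat Y$.

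The *test* of a row $i$ is a pattern vector $b_i$, indexed by the columns of $\hat Y$.

- If $i$ is a row of $Y$, then $b_i$ is free at column $0$ and at the unit columns of all other rows.
- If $i$ is the marker of $(K,c,J)$, then $b_i$ is free at $\{c\}\cup J$ and at the unit columns of all rows outside $K\cup\{i\}$.

The *condition of row $i$* is $Y(i,0)\ne0$ in the first case and the span condition in the second.

**Lemma 2.** *If $\hat Yb_i$ is a nonzero multiple of $e_i$, then the condition of row $i$ holds. Conversely, if it holds and all appended free entries equal $1$, then some realization of $b_i$ satisfies $\hat Yb_i=e_i$.*

**Proof:** For a row of $Y$, the $i$th entry of $\hat Yb_i$ is $Y(i,0)b_i(0)$. For a marker, the $i$th entry shows that $b_i(c)\ne0$, and the rows in $K$ then give the span condition.

Conversely, in the first case take $b_i(0)=1/Y(i,0)$. In the second, take $b_i(c)=1$ and cancel the rows in $K$ using $J$. In both cases, the unit columns cancel all remaining rows. ∎

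## 4. Verification is $\exists\mathbb R$-complete for two subsystems

**Proposition 1.** *A numerical network with $N=2$ is overall reachable if and only if there are $\psi\in\mathbb R^n$ and a real polynomial $\mu$ without real roots such that*
$$\psi^\perp\subseteq R_1+R_2,\qquad \mu(A_2^{\mathsf T})\psi=0. \tag{3}$$

**Proof:** Since $R_2$ is $A_2$-invariant, $\Omega_h=e^{A_2h_2}(R_1+R_2)$. If $R_1+R_2=\mathbb R^n$, both statements hold, with $\psi=0$. If its codimension is at least two, then $\Omega$ is a smooth image of a manifold of dimension less than $n$, and both fail.

Now let $R_1+R_2=\psi^\perp$ with $\psi\ne0$. Then $x\in\Omega$ exactly when $f_x(t)=\psi^{\mathsf T}e^{-A_2t}x$ has a positive zero. Let $\mu$ be the minimal polynomial of $\psi$ under $A_2^{\mathsf T}$. The functions $f_x$ are precisely the solutions of $\mu(-d/dt)f=0$. A real root of $\mu$ gives an exponential solution, which has no zero.

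If $\mu$ has no real root, a nonzero solution has the form $t^je^{\lambda t}(T(t)+o(1))$, where $T$ is a nonzero real trigonometric sum without constant term. Since $T$ is almost periodic with mean zero, $\liminf T<0<\limsup T$. The solution therefore has positive zeros. This last argument is standard; compare [15]. ∎

**Proof of Theorem 1(1):** *Membership.* In (3) we may take $\mu(s)=\prod_{i=1}^n((s-p_i)^2+q_i^2)$ with all $q_i\ne0$. The inclusion in (3) holds exactly when $[C_1,C_2]X+w\psi^{\mathsf T}=I$ for some $X,w$. With auxiliary unknowns for the matrix products, this is an existential real formula of polynomial size.

*Construction.* Given $\mathcal E$, form $\hat Y$ with $d=3$ and no data rows. Let it have $m$ rows, and let $W=[b_1,\dots,b_m]$. By Lemmas 1 and 2, $\mathcal E$ is solvable if and only if $\hat YW$ is nonsingular and diagonal for some realization. In that case we can arrange $\hat YW=I$.

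Put $L=m^2+m+4$. Subsystem 1 has a single input, acting on $p_0$, and the following acyclic graph:

- a path $p_0\to p_1\to\dots\to p_{(m+1)L-1}$;
- an edge $p_{tm}\to y_c$ for each free entry $W(c,t)$;
- an edge $y_c\to s_l$ for each free entry $\hat Y(l,c)$;
- a path $q_m\to q_{m-1}\to\dots\to q_{-mL}$, and edges $s_l\to q_l$.

For a vertex $v$, put $f_v(z)=\sum_j(A_1^jB_1)_vz^j$. Summing over paths gives
$$f_{p_j}=\pi_jz^j,\qquad f_{q_0}=\sum_{l,t=1}^m\gamma_l(\hat YW)_{lt}\,\pi_{tm}z^{tm+l+3},\qquad f_{q_{-iL}}=g_iz^{iL}f_{q_0},$$
where $\pi_j,\gamma_l,g_i$ are products of weights along paths. The exponents $tm+l+3$ are distinct and smaller than $L$.

Put $\nu_i=im+i+3$. Let $T$ consist of $q_0,q_{-L},\dots,q_{-mL}$ and all $p_j$ except those with $j=iL+\nu_i$, $1\le i\le m$. Let $S=\{q_0,p_{\nu_1},\dots,p_{\nu_m}\}\subseteq T$. In subsystem 2, $A_2$ is free on $S\times S$ and zero elsewhere, and every vertex outside $T$ has a dedicated input.

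The polynomials $f_v$, $v\in T$, are $(m+1)L+1$ in number and have degree less than $(m+1)L$. They therefore satisfy a nontrivial relation $\sum_{v\in T}\psi_vf_v=0$. Every such $\psi$ is orthogonal to $R_1+R_2$.

*Correctness.* Suppose a realization is overall reachable. By Proposition 1, the relation is unique up to scale, so these polynomials span all polynomials of degree less than $(m+1)L$. Moreover, $\mu(0)\ne0$ in (3), so $\psi\in\operatorname{Im}A_2^{\mathsf T}$ is supported on $S$.

Each of the polynomials has all its exponents in a single window $[iL,(i+1)L)$. A window with $i\ge1$ contains exactly $L$ of them, which must form a basis. Hence the coefficient of $z^{\nu_i}$ in $f_{q_0}$ is nonzero. Also $\pi_j\ne0$ for some $j\ge L$, and thus for all $j<L$.

The relation supported on $S$ now shows that $f_{q_0}$ has no other terms. So $\gamma_l(\hat YW)_{lt}\pi_{tm}\ne0$ exactly when $l=t$, and $\hat YW$ is nonsingular and diagonal.

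Conversely, let $\hat YW=I$, and give weight $1$ to the other edges of subsystem 1 and to all inputs. Then $R_1+R_2=\psi^\perp$ with $\psi=e_{q_0}-\sum_ie_{p_{\nu_i}}$. Let $A_2^{\mathsf T}$ be a quarter turn on a plane in $\mathbb R^S$ containing $\psi$, and zero on its orthogonal complement. Then (3) holds with $\mu(s)=s^2+1$. ∎

## 5. Simulating numerical families by structured networks

Let $a$ be a tuple of real parameters and $h=(h_1,\dots,h_k)$. Call a function *elementary* if it is an integer polynomial in $a$, $h$ and finitely many functions
$$e^{p(a)h_j},\qquad \cos(p(a)h_j),\qquad \sin(p(a)h_j),\qquad p\in\mathbb Z[a].$$
A map $\Phi_a:\mathbb R^k\to\mathbb R^{k+1}$ *sweeps on* $D\subseteq\mathbb R^k$ if every line through the origin contains a nonzero value $\Phi_a(h)$ with $h\in D$.

**Theorem 2.** *From $F\in\mathbb Z[a]$ and a map $\Phi_a$ with elementary coordinates, one can compute patterns with $N=k+2$ subsystems having the following properties.*

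1. *There is a realization depending polynomially on $a$ which, when $F(a)=0$, is overall reachable if and only if $\Phi_a$ sweeps on $(0,\infty)^k$.*
2. *If some realization is overall reachable, then $\Phi_a$ sweeps on $\mathbb R^k$ for some $a$ with $F(a)=0$.*

The first subsystem will be $(0,B)$. It is followed by $k$ *stages* $(M_j,0)$, whose durations we denote by $h_1,\dots,h_k$, and by one final subsystem. After the stages, the reachable states are
$$y(h,u)=e^{M_kh_k}\cdots e^{M_1h_1}Bu. \tag{4}$$

The *response* of an initial vector $b$ is the formal series
$$(I-z_kM_k)^{-1}\cdots(I-z_1M_1)^{-1}b.$$
It sums the weights of walks whose stage numbers do not decrease, with a factor $z_j$ for each stage-$j$ edge. Replacing each monomial $\prod z_j^{i_j}$ by $\prod h_j^{i_j}/i_j!$ gives the state produced by $b$. The response of a vertex $v$ means that of $e_v$.

### 5.1. A numerical realization

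Put $\Psi=\partial(h_k^2\Phi_a)/\partial h_k$. It is elementary and vanishes when $h_k=0$.

Consider the $h_j$ and the exponentials, sines and cosines occurring in $\Psi$, including both functions of each sine–cosine pair. Let $\chi(h)$ list all monomials in these functions up to a sufficiently large degree. Then $\Psi$ and each $\partial\chi/\partial h_j$ are linear in $\chi$, with coefficients in $\mathbb Z[a]$. Also, $\chi(0)$ is a $0$–$1$ vector.

Hence $v=(1,\chi-\chi(0),\Psi)$ satisfies $\partial v/\partial h_j=D_j(a)v$ and $v(0)=e_1$, for computable $d\times d$ matrices $D_j(a)$ over $\mathbb Z[a]$ with $d\ge3$. Thus
$$\Psi(h)=\big(e^{D_kh_k}\cdots e^{D_1h_1}e_1\big)_O, \tag{5}$$
where $O$ consists of the last $k+1$ coordinates. Put $D_0=I$ and $z_0=1$.

### 5.2. Determining the weights by decoupling

Let $\mathcal E$ express $F(a)=0$ and contain a symbol for every entry of every $D_j(a)$. Use the table of Section 3, with data rows
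$$K_*=\{(j,l):0\le j\le k,\ 1\le l\le d\}.$$
Row $(j,l)$ contains the symbol for $D_j(l,c)$ in column $c\ge1$.

We add two kinds of span conditions. They involve extra columns named $w_j$, $v_c$ and *tails*, which are defined below and vanish in all marker rows.

- (S5) $(K_*,0,\{w_0,\dots,w_k\})$.
- (S6) $(K_*,c,\{v_c\}\cup\{\text{all tails}\})$ for $1\le c\le d$.

Form $\hat Y$ with markers for (S1)–(S6). Add *output rows* $(j,l)^\circ$ for $0\le j\le k$ and $l\in O$. Each is free only in its own unit column, and all tests may use these unit columns. We test every row except the output rows and the rows $(j,l)$ with $j\ge1$. Number the tested rows $1,\dots,m$, and note that $m\ge2$.

Each tested row has its own vertex, called a *sink*. The sink of $(0,l)$ is denoted by $s_l$, and it also serves as the vertex of all rows $(j,l)$. The rows $(j,l)^\circ$ share an *output* vertex $o_l$. Assign the monomial $z_jz_k$ to rows $(j,l)$ and $(j,l)^\circ$, and $z_k$ to all other rows.

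The graph $H$ consists of the sinks, the outputs and the following parts.

1. Each column $c$ of $\hat Y$ has a vertex $y_c$. Each free entry $(i,c)$ gives a private path from $y_c$ to the vertex of row $i$. This path is one stage-$k$ edge, preceded by a stage-$j$ edge if $i$ is $(j,l)$ or $(j,l)^\circ$ with $j\ge1$.
2. Vertices $v_1,\dots,v_d$ carry a fully free matrix $\tilde D_j$ in each stage $j$. In stage $k$ there are edges $v_l\to s_l$, of weight $\beta_l$, and edges $v_l\to o_l$ for $l\in O$.
3. Vertices $v'_1,\dots,v'_d$ also carry a fully free matrix in each stage. In stage $k$ there are edges $v'_l\to s_l$.
4. For $1\le j\le j'\le k$ and $1\le l\le d$, a *tail* $t_{jj'l}$ has a private two-edge path to $v_l$, with stages $j$ and $j'$.
5. A vertex $w_0$ has stage-$k$ edges to all $s_l$, with weights $\gamma_l$. For $j\ge1$, there is a stage-$j$ edge $w_j\to w_0$.

The *column of a vertex* is defined as follows. Its entry in row $i$ is the coefficient of the monomial of row $i$ in its response at the vertex of row $i$. The columns of the $y_c$ form an arbitrary realization of $\hat Y$. The column of $w_j$ is a multiple of the vector with entries $\gamma_l$ in the rows $(j,l)$ and zeros elsewhere.

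To find the other columns, put
$$\Delta_j=(I-z_k\tilde D_k)^{-1}\cdots(I-z_j\tilde D_j)^{-1},\qquad \Delta_{k+1}=I.$$
Applying $\Delta_j=\Delta_{j+1}+z_j\Delta_j\tilde D_j$ twice gives
$$\Delta_1=I+\sum_{j=1}^kz_j\tilde D_j+\sum_{1\le j\le j'\le k}z_jz_{j'}\Delta_{j'}\tilde D_{j'}\tilde D_j. \tag{6}$$
At $s_1,\dots,s_d$, the response of $v_c$ is $z_k\operatorname{diag}(\beta)\Delta_1e_c$. That of $t_{jj'l}$ is a multiple of $z_jz_{j'}z_k\operatorname{diag}(\beta)\Delta_{j'}e_l$. The same formulas hold at the outputs, with the output weights in place of $\beta$.

Consequently, the tails have zero columns. The column of $v_c$ has entry $\beta_l\tilde D_j(l,c)$ in row $(j,l)$, where $\tilde D_0=I$.

Regard the tests $b_1,\dots,b_m$ as initial vectors, supported on the vertices that name their columns. Let $b_*$ be one more initial vector, free at $v_1$ and $v'_1$. Call a realization *decoupled* if, for every $t$, the response of $b_t$ is a nonzero multiple of $z_k$ at sink $t$ and zero at all other sinks.

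**Lemma 3.**

1. *There is a realization, polynomial in $a$, with the following properties when $F(a)=0$. The response of $b_t$ is $z_k$ at sink $t$ and zero at all other sinks and outputs. The vector $b_*$ has zero response at the sinks and produces the output state $h_k^2\Phi_a(h)$.*
2. *In every decoupled realization, $b_*$ produces the output state*
$$h_k^2\,\Gamma\,\Phi_a(\lambda_1h_1,\dots,\lambda_kh_k)$$
*for some diagonal matrix $\Gamma$, some real $\lambda_j$, and some $a$ with $F(a)=0$.*

**Proof:** (1) Substitute the values determined by $a$ into the table. Put $D_j(a)$ on both the $v$- and the $v'$-vertices, and let all other weights be $1$. Conditions (S1)–(S4) hold by Lemma 1. Condition (S5) holds with coefficients $1$, and (S6) holds with coefficient $1$ on $v_c$. The proof of Lemma 2 gives tests, polynomial in $a$, whose combined columns are the required unit vectors.

At the sinks and outputs, the responses of $y_c$ and $w_j$ contain only the monomials recorded in their columns. By (6), the same is true of the initial vector
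$$e_{v_c}-\sum_{j\le j'}\sum_l(D_{j'}D_j)(l,c)\,e_{t_{jj'l}}.$$
Using this vector in place of $e_{v_c}$ makes the responses exactly as claimed.

Finally, take $b_*=e_{v_1}-e_{v'_1}$. The two copies cancel at the sinks. The outputs integrate (5) in $h_k$, giving $h_k^2\Phi_a(h)$.

(2) Comparing coefficients shows that, outside the output rows, the combined column of $b_t$ is a nonzero multiple of $e_t$. The first half of the proof of Lemma 2 does not use output rows. Hence (S1)–(S6) hold, and $Y(i,0)\ne0$ for every tested row $i$ of $Y$. Lemma 1 supplies $a$ with $F(a)=0$.

By (S5), $Y((j,l),0)=\lambda'_j\gamma_l$ for some numbers $\lambda'_j$. The rows $(0,l)$ are tested, so $\lambda'_0\gamma_l\ne0$. By (2) and (S6), there are numbers $\theta_c$ such that
$$\lambda'_j\gamma_l\kappa_cD_j(l,c)=\theta_c\beta_l\tilde D_j(l,c).$$
Taking $j=0$ and $l=c$ gives $\theta_c\beta_c=\lambda'_0\gamma_c\kappa_c\ne0$. Therefore
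$$\tilde D_j=\lambda_j\Gamma_0D_j(a)\Gamma_0^{-1},\qquad \lambda_j=\lambda'_j/\lambda'_0,\qquad \Gamma_0=\operatorname{diag}(\gamma_l/\beta_l).$$

The $v'$-vertices do not reach the outputs. By (5), the output state of $b_*$ is thus a constant diagonal matrix times
$$\int_0^{h_k}\Psi(\lambda_1h_1,\dots,\lambda_{k-1}h_{k-1},\lambda_k\tau)\,d\tau=\lambda_kh_k^2\,\Phi_a(\lambda_1h_1,\dots,\lambda_kh_k).$$
This identity also holds when $\lambda_k=0$. ∎

### 5.3. Enforcing decoupling by overall reachability

Let $L=|V(H)|+2$. In stage $k$, add two disjoint paths
$$\rho_{mL+1}\to\dots\to\rho_0\to\dots\to\rho_{-m},\qquad \rho'_{mL+1}\to\dots\to\rho'_0\to\dots\to\rho'_{-m},$$
and an edge from sink $t$ to $\rho_{tL-1}$ for each $t$.

Put $n_0=0$ and $n_t=tL+1$ for $t\ge1$. Give $b_t$ an additional free entry at $\rho'_{n_t}$. Let $b_0$ be free at $\rho_0$ and $\rho'_0$, and set $B=[b_0,b_1,\dots,b_m,b_*]$.

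Write $\zeta_i=\rho'_{-i}$ for $0\le i<m$, and $\zeta_m=\rho_{-m}$. Let $Z$ consist of $\zeta_1,\dots,\zeta_m$ and the outputs, so that $|Z|=m+k+1$. The final subsystem has just the two edges $\rho_0\rightleftarrows\rho'_0$, and a dedicated input at every vertex outside $Z\cup\{\rho_0,\rho'_0\}$. It preserves the $Z$-coordinates and acts invertibly on the pair $(\rho_0,\rho'_0)$.

At $\rho'_0$, the response of $b_t$ is $c_tz_k^{n_t}$ for a constant $c_t$, and that of $b_*$ is zero. Suppose that $y_{\rho_0}\equiv\vartheta y_{\rho'_0}$ in (4), for a constant $\vartheta$. Repeated integration then gives
$$y_{\zeta_i}=g_i\sum_{t=0}^mc_tu_t\frac{h_k^{n_t+i}}{(n_t+i)!},\qquad 0\le i\le m, \tag{7}$$
with constants $g_i$ and $g_0=1$.

The matrix $V=[1/(n_t+i)!]_{i,t=0}^m$ is nonsingular. Indeed, after multiplying column $t$ by $(n_t+m)!$, row $i$ evaluates a monic polynomial of degree $m-i$ at the distinct points $n_t$.

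**Proof of Theorem 2:** (1) Use Lemma 3(1), and set the new entries and weights of the first subsystem and the stages equal to $1$. Then $y_{\rho_0}=y_{\rho'_0}$, and (7) holds with all $c_t=g_i=1$. For each $h$, the inputs $u_0,\dots,u_m$ assign $y_{\zeta_0},\dots,y_{\zeta_m}$ arbitrarily. Independently, the output state is $u_*h_k^2\Phi_a(h)$.

Let the final subsystem rotate the plane $(\rho_0,\rho'_0)$, with all its input weights equal to $1$. The rotated diagonal line covers this plane. Hence $x\in\Omega$ exactly when its output part is a multiple of some $\Phi_a(h)$ with $h>0$. This proves (1).

(2) Take an overall reachable realization. Applying overall reachability to states supported on $Z$ gives the following property:
$$\text{every }x\in\mathbb R^Z\text{ equals }y_Z(h,u)\text{ for some }h>0\text{ and }u\text{ with }y_{\rho_0}=y_{\rho'_0}=0. \tag{8}$$
In particular, no $y_{\zeta_i}$ with $i\ge1$ vanishes identically. Since $y_{\zeta_1}$ and $y_{\zeta_m}$ are multiples of repeated integrals of $y_{\rho'_0}$ and $y_{\rho_0}$, neither of the latter vanishes identically.

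*Step 1: $y_{\rho_0}$ and $y_{\rho'_0}$ are proportional.* Put $\bar u=(u_1,\dots,u_m,u_*)$ and write
$$y_{\rho_0}=pu_0+f(h,\bar u),\qquad y_{\rho'_0}=p'u_0+f'(h,\bar u),$$
where $p,p'$ are the entries of $b_0$.

If $b_0\ne0$, the two equations in (8) imply
$$u_0=-\frac{pf+p'f'}{p^2+p'^2},\qquad Q:=p'f-pf'=0.$$
If $b_0=0$, we may take $u_0=0$, and they imply $Q:=f^2+f'^2=0$.

In either case, $\mathbb R^Z$ is the image of $\{Q=0\}$ under an analytic map defined on $(0,\infty)^k\times\mathbb R^{m+1}$. This connected domain has dimension $|Z|$. The zero set of a nonzero analytic function has measure zero, and smooth maps between spaces of equal dimension preserve sets of measure zero. Hence $Q\equiv0$.

This excludes $b_0=0$. It also gives $y_{\rho_0}\equiv\vartheta y_{\rho'_0}$ with $\vartheta\ne0$. So (7) holds, with every $g_i\ne0$.

*Step 2: every $c_t$ is nonzero.* Suppose $c_t=0$. Choose a nonzero row vector $\xi$ annihilating all columns of $V$ except column $t$. Since $V$ has positive entries, $\xi_i\ne0$ for some $i\ge1$. By (7),
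$$\sum_{j=0}^m\xi_jg_j^{-1}h_k^{-j}y_{\zeta_j}=0$$
for all $h>0$ and $u$. This contradicts (8) for $x=e_{\zeta_i}$.

*Step 3: the realization is decoupled.* Let $G_{lt}$ be the response of $b_t$ at sink $l$. Let $\delta_l$ be the weight of the path from that sink to $\rho_0$. Step 1 gives
$$\sum_{l=1}^m\delta_lz_k^{lL}G_{lt}=\vartheta c_tz_k^{tL+1},\qquad 1\le t\le m.$$
Multiply by $\Pi=\det(I-z_kM_k|_H)$. By the adjugate formula, both $\Pi G_{lt}$ and $\Pi z_k$ are polynomials in $z_k$ of degree less than $L$. Different values of $l$ therefore occupy disjoint ranges of exponents.

It follows that $\delta_tG_{tt}=\vartheta c_tz_k\ne0$ and $\delta_lG_{lt}=0$ for $l\ne t$. The first equality shows that every $\delta_t$ is nonzero. Thus the realization is decoupled.

*Step 4: sweeping.* Apply (8) to a vector $x$ supported on the outputs. Equation (7) and the nonsingularity of $V$ force $u_0=\dots=u_m=0$. By Lemma 3(2), every output vector is therefore a multiple of some $\Gamma\Phi_a(\lambda_1h_1,\dots,\lambda_kh_k)$. Hence $\Gamma$ is nonsingular and $\Phi_a$ sweeps on $\mathbb R^k$. ∎

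## 6. Verification is undecidable for three or more subsystems

In both reductions, we impose
$$(\omega-3)(7-2\omega)=\epsilon^2. \tag{9}$$
This restricts $\omega$ to $[3,7/2]$, where $\pi$ is the only zero of the sine.

### 6.1. Three subsystems

By the negative solution of Hilbert's tenth problem, no algorithm decides whether $P\in\mathbb Z[a_1,\dots,a_\nu]$ has an integer zero [16].

**Proof of Theorem 1(2):** Take the parameters $(a_1,\dots,a_\nu,\omega,\epsilon)$, and let $F=0$ express both (9) and $P(a_1,\dots,a_\nu)=0$. Apply Theorem 2 with $k=1$ and
$$\Phi(h)=(g(h),\,h^3-2),\qquad g(h)=(h-1)^2+\sin^2(\omega h)+\sum_{i=1}^\nu\sin^2(\omega a_ih).$$

Suppose $P$ has an integer zero. Use this zero and $\omega=\pi$. Then $\Phi(1)=(0,-1)$. On $(1,\infty)$, the ratio $(h^3-2)/g(h)$ is continuous. It tends to $-\infty$ at the left end and to $+\infty$ at the right end. So $\Phi$ sweeps on $(0,\infty)$, and the patterns are structurally overall reachable.

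Conversely, if they are, then $\Phi$ sweeps on $\mathbb R$ for some parameters with $F=0$. The vertical line requires a zero of $g$. This forces $h=1$, $\omega=\pi$ and $a_i\in\mathbb Z$ for all $i$. ∎

### 6.2. Sixteen subsystems

We use two classical results.

**Lemma 4** (normal form [14]). *For every $\Sigma^1_2$ set $X$ of positive integers, there is a computable relation $R$ such that*
$$q\in X\iff\exists\alpha\,\forall\beta\,\exists j\;R(q,\alpha|_j,\beta|_j).$$
*Here $\alpha,\beta$ are infinite sequences of positive integers, and $|_j$ denotes the prefix of length $j$.*

**Lemma 5** (Matiyasevich's nine unknowns theorem [17]; see also [18, Theorem 1.1]). *For every recursively enumerable set of positive integers, there is an integer polynomial $P(q,\eta_1,\dots,\eta_9)$ that has a zero in positive integers $\eta_i$ exactly when $q$ belongs to the set.*

**Proof of Theorem 1(3):** *Membership.* By (1), the states in $\Omega$ are the values of a computable continuous function of the durations and finitely many real coefficients. Thus $x\in\Omega$ exactly when, for some integer $M$, it is attained with durations in $[1/M,M]$ and coefficients in $[-M,M]$. By compactness, this means that rational points of that box give arbitrarily good approximations to $x$. This condition is arithmetical in $x$ and the free entries. So $\mathrm{SOR}_N$ is $\Sigma^1_2$ for every $N$.

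*A real normal form.* Take $X$ and $R$ as in Lemma 4. We may assume that $R$ remains true when both prefixes are extended. For a nonempty finite sequence $s$, let $I_s\subseteq(0,1)$ be the open interval whose irrational points have continued fractions beginning with $s$. Put
$$U_q=\bigcup\{I_s\times I_{bt}:\ |s|=|t|\ge b\ge1,\ R(q,s,t)\},$$
where $bt$ is the integer $b$ followed by the sequence $t$. Call $a\in\mathbb R$ *good* if $(a,\xi)\in U_q$ for every irrational $\xi\in(0,1)$.

An irrational $a\in(0,1)$ with digits $\alpha$ is good exactly when $\forall\beta\,\exists j\,R(q,\alpha|_j,\beta|_j)$. Any other real $a$ lies in only finitely many $I_s$, so it fails when the first digit of $\xi$ is large. Therefore $q\in X$ if and only if a good $a$ exists.

Consider the positive integer quadruples $(q,\eta_1,\eta_2,\eta_3)$ for which the open disc of radius $1/\eta_1$ centred at $(\eta_2/\eta_1,\eta_3/\eta_1)$ lies in one of the rectangles defining $U_q$. This set is recursively enumerable. Encode quadruples by iterating the injective polynomial $(i+j)^2+i$. Lemma 5 then gives an integer polynomial $P(q,\eta_1,\dots,\eta_{12})$ that has a zero in positive integers $\eta_4,\dots,\eta_{12}$ exactly for these quadruples.

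*The map.* Take the parameters $(a,\omega,\epsilon)$ subject to (9), and the $k=14$ variables $(\theta,\tau,\eta_1,\dots,\eta_{12})$. With $\xi=\sin^2\theta$, define
$$\begin{aligned}
E&=(\eta_1a-\eta_2)^2+(\eta_1\xi-\eta_3)^2+\textstyle\sum_{i=1}^{12}e^{-4\eta_i},\\
G_1&=P(q,\eta)^2+(4E-3\sin^2\tau)^2,\\
G_2&=(\eta_1\xi-\eta_2)^2+(\eta_1\eta_2\sin\tau-1)^2,\\
G_3&=\xi^2+(\eta_1-1)^2,\\
G&=G_1G_2G_3+\textstyle\sum_{i=1}^{12}\sin^2(\omega\eta_i).
\end{aligned}$$
Let $S(\eta)\in\mathbb R^{13}$ be the unit vector with spherical angles $7\eta_1,\dots,7\eta_{12}$. It maps $(0,1)^{12}$ onto the unit sphere. Set
$$\Phi=\big((\tau-1)\cos\theta,\ (\tau-1)\sin\theta,\ G\,S(\eta)\big)\in\mathbb R^{15}.$$
All coordinates are elementary. By Theorem 2, it suffices to prove the next two implications.

*If $\Phi$ sweeps on $\mathbb R^{14}$, then $\omega=\pi$ and $a$ is good.* Considering lines in the first coordinate plane shows that $G$ has a zero for each $\xi\in[0,1]$. At any zero, $\eta_i\in(\pi/\omega)\mathbb Z$ for all $i$.

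First take $\xi=0$, so that $G_2\ne0$. If $G_1=0$, then $E\le3/4$, which gives $\eta_3>0$ and $\eta_3^2\le3/4$. This contradicts $\eta_3\ge\pi/\omega\ge2\pi/7$. Hence $G_3=0$, so $\eta_1=1$ and $\omega=\pi$.

Now let $\xi$ be irrational. The $\eta_i$ are integers, so $G_2G_3\ne0$ and $G_1=0$. The inequality $E\le3/4$ makes every $\eta_i$ positive and places $(a,\xi)$ in the disc described by $\eta_1,\eta_2,\eta_3$. Since $P=0$, this disc lies in $U_q$.

*If $\omega=\pi$ and $a$ is good, then $\Phi$ sweeps on $(0,\infty)^{14}$.* Let $(x',x'')\in\mathbb R^2\times\mathbb R^{13}$ be nonzero. Choose $\theta>0$ with $x'=|x'|(\cos\theta,\sin\theta)$.

If $x''\ne0$, choose $\eta\in(0,1)^{12}$ with $S(\eta)=x''/|x''|$. Then $G\ge\sin^2(\pi\eta_1)>0$, and $G$ is periodic in $\tau$. Hence $(\tau-1)/G=|x'|/|x''|$ for some $\tau\ge1$, which gives the required line.

If $x''=0$, it is enough to find positive integers $\eta_i$ and $\tau>1$ with $G_1G_2G_3=0$. There are three cases.

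- If $\xi=0$, take $\eta_1=1$, so that $G_3=0$.
- If $\xi>0$ is rational, take $\eta_2/\eta_1=\xi$ and $\sin\tau=1/(\eta_1\eta_2)$, so that $G_2=0$.
- If $\xi$ is irrational, then $(a,\xi)\in U_q$. Take $\eta_1$ large, and let $\eta_2,\eta_3$ be nearest integers to $\eta_1a,\eta_1\xi$. The resulting disc lies in a defining rectangle, so the other $\eta_i$ can be chosen with $P=0$. Since $E\le\frac12+12e^{-4}<\frac34$, some $\tau>1$ gives $G_1=0$.

We have thus computed, from $q$, patterns with $k+2=16$ subsystems that are structurally overall reachable exactly when $q\in X$. ∎

It was observed in [7] that overall reachability need not be a generic property of the weights. The preceding proof gives a stronger statement.

**Corollary 1.** *There are patterns with $N=16$ whose overall reachable realizations do not form a Borel set.*

**Proof:** Choose a computable $R$, independent of $q$, for which $\{\alpha:\forall\beta\,\exists j\,R(\alpha|_j,\beta|_j)\}$ is not Borel. The codes of well-founded trees form such a set [14]. The good values of $a$ are then a non-Borel set. Fix $\omega=\pi$ and an $\epsilon$ satisfying (9). By Theorem 2(1), the good values are the preimage of the overall reachable realizations under a polynomial map. ∎

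**Remark 1.** The other two problems in [7, Theorem 1], structural reachability and the generic dimension of $\Omega_h$, are decidable for every $N$. To see this, absorb the durations into the $A_i$. Let $f(\phi)$ be a minor of the matrix spanning (1), viewed as a function of the free entries $\phi$.

The function $t\mapsto f(t\phi)$ is a combination of terms $t^je^{\lambda t}$, where $j$ is computably bounded and $\lambda$ is a sum of at most $nN$ eigenvalues of the $A_i$. It therefore solves a monic linear differential equation of computably bounded order. So $f\equiv0$ can be decided from finitely many Taylor coefficients. Undecidability arises from letting the durations depend on the terminal state.

## 7. Conclusion

With the state dimension as part of the input, structural overall reachability is decidable in polynomial time for one subsystem, $\exists\mathbb R$-complete for two, and undecidable from three on. From sixteen subsystems on it is $\Sigma^1_2$-complete. Hence no algorithmically checkable criterion, graph-theoretic or otherwise, characterizes the property for any fixed $N\ge3$. The exact degree of undecidability for $3\le N\le15$ is left open.

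## References

[1] M. Pósfai, P. Hövel, Structural controllability of temporal networks, New Journal of Physics 16 (2014) 123055.

[2] A. Li, S. P. Cornelius, Y.-Y. Liu, L. Wang, A.-L. Barabási, The fundamental advantages of temporal networks, Science 358 (2017) 1042–1046.

[3] C. T. Lin, Structural controllability, IEEE Transactions on Automatic Control 19 (1974) 201–208.

[4] J. M. Dion, C. Commault, J. van der Woude, Generic properties and control of linear structured systems: a survey, Automatica 39 (2003) 1125–1144.

[5] Z. Sun, S. S. Ge, T. H. Lee, Controllability and reachability criteria for switched linear systems, Automatica 38 (2002) 775–786.

[6] X. Liu, H. Lin, B. M. Chen, Structural controllability of switched linear systems, Automatica 49 (2013) 3531–3537.

[7] Y. Zhang, Y. Xia, L. Wang, On the reachability and controllability of temporal continuous-time linear networks: a generic analysis, arXiv preprint, February 2023.

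[8] K. Murota, S. Poljak, Note on a graph-theoretic criterion for structural output controllability, IEEE Transactions on Automatic Control 35 (1990) 939–942.

[9] J. Ouaknine, A. Pouly, J. Sousa-Pinto, J. Worrell, On the decidability of membership in matrix-exponential semigroups, Journal of the ACM 66 (2019), Article 15.

[10] E. J. Kim, A. de Mesmay, T. Miltzow, Representing matroids over the reals is $\exists\mathbb R$-complete, arXiv:2301.03221.

[11] H. B. Bjerkevik, M. B. Botnan, M. Kerber, Computing the interleaving distance is NP-hard, Foundations of Computational Mathematics 20 (2020) 1237–1271.

[12] D. Richardson, Some undecidable problems involving elementary functions of a real variable, Journal of Symbolic Logic 33 (1968) 514–520.

[13] M. Schaefer, J. Cardinal, T. Miltzow, The existential theory of the reals as a complexity class: a compendium, arXiv:2407.18006.

[14] Y. N. Moschovakis, Descriptive Set Theory, 2nd ed., American Mathematical Society, 2009.

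[15] P. C. Bell, J.-C. Delvenne, R. M. Jungers, V. D. Blondel, The continuous Skolem–Pisot problem, Theoretical Computer Science 411 (2010) 3625–3634.

[16] Yu. V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.

[17] J. P. Jones, Universal Diophantine equation, Journal of Symbolic Logic 47 (1982) 549–571.

[18] Z.-W. Sun, Further results on Hilbert's tenth problem, arXiv:1704.03504.
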